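# Exact Thresholds for Parametric LTL on Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the time bounds of a parametric LTL formula can be chosen so that it holds in a finite Markov chain with probability exactly $p$. We treat two monotone fragments studied by Chakraborty and Katoen: generalized parametric Büchi formulas and pLTL(F,X). For both, the problem is EXPSPACE-complete for every fixed rational $0<p<1$, even if each variable occurs once. For the Büchi formulas, the comparisons $<,\le,\ge,>$ can be decided in polynomial time. One additional conjunct $\Box_{\le y}\,a$, with a fresh variable $y$, makes the exact problem undecidable, already for $p=1/2$ and a fixed formula with four variables.

## 1 Introduction

The probability that a finite Markov chain (MC) satisfies an LTL formula can be compared with a rational number in polynomial space [7, 4]. The choice of comparison operator plays no role in this bound.

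Parametric LTL (pLTL) [1] allows variables as time bounds, as in $\Box\Diamond_{\le x}\,a$. Chakraborty and Katoen [5] introduced the set $V_{\prec p}(\varphi)$ of valuations under which $\varphi$ has probability $\prec p$ in a given MC, for ${\prec}\in\{=,\le,<,>,\ge\}$. They showed that its emptiness is undecidable in general, and turned to fragments that are monotone in the parameters. For the threshold $>0$, non-emptiness is a graph problem for generalized Büchi formulas and is NP-complete for pLTL(F,X). Efficient algorithms for quantitative thresholds were left as future work.

This paper shows how far those results can be carried over to quantitative thresholds.

- For each fixed rational $0<p<1$, emptiness of $V_{=p}(\varphi)$ is **EXPSPACE-complete**, both for generalized Büchi formulas and for pLTL(F,X) (Theorem 2). Doubly exponential valuations are sufficient, and sometimes necessary. For generalized Büchi formulas, the other four comparisons are in P (Proposition 3).
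- Consequently, in neither fragment can the minimal valuations of both $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$ be listed in polynomial space (Corollary 1).
- Emptiness of $V_{=1/2}(\varphi)$ is **undecidable** for the fixed formula
$$\Box\Diamond_{\le x_1}a_1\wedge\Box\Diamond_{\le x_2}a_2\wedge\Box\Diamond_{\le x_3}a_3\wedge\Box_{\le y}\,a_0,$$
with the MC as the only input (Theorem 3).

Monotonicity is the obstacle to these lower bounds. A formula can check that a waiting time $g$ is at most $x$, but our simulation needs $g=x$. We use the identity $[g=x]=[g\le x]-[g+1\le x]$, where $[\cdot]$ is the indicator. Its negative coefficient is realized by perturbing an MC whose satisfaction probability has a closed form. The perturbation records the running time of a counter machine, and a further group of quadratically larger parameters can cancel it exactly.

*Related work.* The undecidability proofs in [1, 5] use the same variable as an upper and a lower bound. The formula above does not, and it belongs to the logic whose emptiness problems on Kripke structures are in PSPACE [1]. Almost-sure model checking of prompt formulas is studied in [14], and quantiles for reachability in [16]. Chatterjee et al. [6] obtain undecidability for fixed nested weighted automata on MCs, using monitors with weights of both signs. We know of no earlier classification of $V_{=p}$ for $0<p<1$ in either fragment.

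Several ingredients are borrowed. Encoding counters by drifting markers goes back to [2, 1], and repeated squaring to Lipton [10]. Hiding signed weights in a stochastic background is in the spirit of Turakainen [15]. The upper bound combines witness shortening [13, 5], pumping as for prompt LTL [9], and a coordinate-wise induction in the style of Rackoff [12].

*Organization of the paper.* Section 2 fixes notation. Section 3 contains the simulation. Section 4 settles the two fragments, Section 5 adds a bounded always, and Section 6 concludes. The technical parts of the upper bounds are in the appendix.

## 2 Preliminaries

*Parametric LTL.* The formula $\Diamond_n\psi$, short for $\Diamond_{\le n}\psi$, holds at position $i$ if $\psi$ holds somewhere in $[i,i+n]$. The formula $\Box_n\psi$ requires $\psi$ throughout this interval. A valuation $v$ maps variables to $\mathbb N$, and $v(\varphi)$ results from substituting these values. We use two fragments from [5]. A *generalized Büchi formula* has the form $\bigwedge_j\Box\Diamond_{x_j}a_j$ with propositions $a_j$. The fragment *pLTL(F,X)* is
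$$\varphi::=a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\Diamond\varphi\mid\Diamond_x\varphi\mid\Diamond_c\varphi\qquad(c\in\mathbb N).$$
Both are monotone: if $v\le v'$, then $v(\varphi)$ implies $v'(\varphi)$. Our upper bounds allow repeated variables, and our lower bounds do not use them.

*Markov chains.* An MC $M$ has $m$ states labelled by sets of propositions, an initial state, and rational transition probabilities. Numbers are written in binary. Suppose several MCs have equally labelled initial states. A *mixture* of them has a new initial state with that label, whose successor distribution is a convex combination of theirs. Its distribution on traces is the same convex combination of their distributions.

We use the following theorem of Baier et al. [4].

**Fact 1.** *Given an MC and an unambiguous Büchi automaton over its states, the acceptance probability is computable in NC. In particular, it is a rational of polynomial bit size and is computable in polylogarithmic space.*

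*Valuation set.* For a given $M$, let
$$V_{\prec p}(\varphi)=\{v\mid\Pr(M\models v(\varphi))\prec p\}.$$
We write $N\ge2$ for the size of the input $(M,\varphi,p)$ and $d$ for the number of variables. A rational is *dyadic* if its reduced denominator is a power of two.

*Counter machines.* A machine $C$ with $k-1$ counters, numbered $2,\dots,k$, has a finite state set $Q$, distinct states $q_0$ and $q_f$, and a transition function
$$\delta:(Q\setminus\{q_f\})\times\{\mathsf{zero},\mathsf{mid},\mathsf{full}\}^{k-1}\to Q\times\{-1,0,1\}^{k-1}.$$
It is run with a *capacity* $K\ge1$. A counter has status $\mathsf{zero}$ at value $0$, status $\mathsf{full}$ at value $K$, and status $\mathsf{mid}$ in between. The run starts in $q_0$ with all counters zero. We say that $C$ *halts with capacity $K$ after $T$ steps* if the counters stay in $[0,K]$ and, after $T$ steps, the state is $q_f$ and all counters are zero.

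## 3 Simulating Counter Machines

Fix $k\ge2$. We consider one formula from each fragment:
$$\beta=\bigwedge_{j=1}^k\Box\Diamond_{x_j}a_j,\qquad\rho=\bigvee_{j=1}^k\Diamond\big(b_j\wedge\bigcirc\Diamond_{x_j}a_j\big).$$
For $v=(n_1,\dots,n_k)$, put $u_j=2^{-n_j-1}$ and
$$D_\beta(v)=1-\prod_j(1-u_j),\qquad D_\rho(v)=\prod_ju_j.$$
For a machine $C$ with $k-1$ counters, let
$$w_C(v)=\begin{cases}2^{-k(n+5)(T+3)}&\text{if }v=(n,\dots,n)\text{ and }C\text{ halts with capacity }n+3\text{ after }T\text{ steps},\\0&\text{if }v=(n,\dots,n)\text{ and }C\text{ does not halt with capacity }n+3,\\2^{-3\sum_j(n_j+5)}&\text{if the }n_j\text{ are not all equal.}\end{cases}$$

**Theorem 1.** *Let $\varphi\in\{\beta,\rho\}$. Given $C$ and a rational $\eta$ with $|\eta|\le4^k$, one can construct in polynomial time an MC $M_{C,\eta}$ with $O(|Q|)$ states such that, for all $v$,*
$$\Pr(M_{C,\eta}\models v(\varphi))=1-D_\varphi(v)+\eta\,w_C(v).$$
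*Its initial state is labelled $\{a_1,\dots,a_k\}$.*

The proof uses a form of Doob's $h$-transform.

**Lemma 1.** *Let the MC $M_0$ almost surely reach an absorbing state. Let $\xi\in[-1,1]$ be the rational output of a given deterministic finite automaton that reads the path up to absorption. If $\mathbb E[\xi]=0$, one can construct in polynomial time an MC $M_1$ with*
$$\Pr\nolimits_{M_1}(A)=\Pr\nolimits_{M_0}(A)+\mathbb E_{M_0}[\xi\cdot1_A]$$
*for every measurable set $A$ of traces.*

*Proof.* Take the product of $M_0$ and the automaton, freezing the automaton at absorption. Let $\mathbf P$ be its transition matrix, and let $H(s)\ge0$ be the expected final value of $1+\xi$ from product state $s$. The function $H$ is obtained from a linear system. It satisfies $H=\mathbf PH$ and equals $1$ initially.

On the states with $H>0$, use the transition probabilities $\mathbf P(s,s')H(s')/H(s)$. They sum to one. Along a path to absorption the quotients telescope, so its probability is multiplied by $1+\xi$. These paths have total new probability $\mathbb E[1+\xi]=1$. ∎

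*Proof of Theorem 1.* We (1) define a background chain, (2) describe which of its paths encode runs, (3) give these paths signed weights, and (4) sum the weights.

**(1) The background chain.** Call a random variable *geometric* if it equals $i\in\mathbb N$ with probability $2^{-i-1}$. A *track* is a random word
$$\mathtt a\;\cdot\;\mathtt b\,\mathtt o^{g_0}\mathtt a^{e_0}\;\cdots\;\mathtt b\,\mathtt o^{g_{R-1}}\mathtt a^{e_{R-1}}\;\cdot\;\mathtt b\,\mathtt o^{g_*}\mathtt a^\omega .$$
Here $R$, the $g_r$, the $e_r-1$, and two further variables $G,G'$ are independent and geometric. We set $g_*=\min(G,G')$ for $\beta$, and $g_*=\max(G,G')$ for $\rho$. The numbers $g_r$ and $g_*$ are the *gaps*.

The factor $\mathtt b\mathtt o^{g_r}\mathtt a^{e_r}$ is *segment $r$*, and has length $\ell_r=1+g_r+e_r$. A given list of $R$ segments has probability
$$2^{-R-1-\sum_r\ell_r},\tag{1}$$
which depends only on their lengths.

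A constant-size MC generates a track by tossing fair coins. For the last gap it tosses two coins in parallel, each until its first head, and stops when one of them (for $\beta$) or both (for $\rho$) have shown heads. Its state records whether the last gap has begun and which coins are still being tossed. Let $M_0$ run $k$ independent tracks synchronously. Proposition $a_j$ holds where track $j$ shows $\mathtt a$ or $\mathtt b$, and $b_j$ holds where it shows $\mathtt b$.

Fix $v$. Put $I_j=[0,n_j]$ for $\beta$, and $I_j=[n_j+1,\infty)$ for $\rho$. Let $E$ be the event that, for each $j$, all gaps of track $j$ lie in $I_j$. In the first case $E$ says that $v(\beta)$ holds. In the second it says that $v(\rho)$ fails.

Let $\alpha_j=\Pr(G\in I_j)$, which is $1-u_j$ or $u_j$ respectively. In both cases $g_*\in I_j$ iff at least one of $G,G'$ lies in $I_j$. Therefore
$$\Pr\nolimits_{M_0}(E)=\prod_j\Big(\sum_{R\ge0}2^{-R-1}\alpha_j^R\Big)\,\alpha_j(2-\alpha_j)=\prod_j\alpha_j.\tag{2}$$

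**(2) Skeletons.** The *skeleton* of a path lists, for each track $j$, the positions $1=i_{j,0}<i_{j,1}<\dots$ of its letters $\mathtt b$. Thus $\ell_{j,r}=i_{j,r+1}-i_{j,r}$. We only consider skeletons in which all tracks have the same number $R\ge1$ of segments, and distinguish two kinds. Each comes with increments $\Delta_{j,r}$, where always $\Delta_{j,0}=0$ and $\Delta_{1,r}=0$.

A *mismatch skeleton* has $R=1$, and its positions $i_{j,1}$ are not all equal.

A *run skeleton* has $R\ge2$ and satisfies the following conditions.

- For all $j$, we have $i_{j,1}=i_{1,1}$ and $i_{j,R}=i_{1,R}$.
- For all $j$ and $1\le r<R$, we have $i_{1,r}\le i_{j,r}<i_{1,r+1}$.
- In round $r$, give counter $j$ the status $\mathsf{zero}$ if $i_{j,r}=i_{1,r}$, the status $\mathsf{full}$ if $i_{j,r}=i_{1,r+1}-1$, and $\mathsf{mid}$ otherwise. Starting in $q_0$, apply $\delta$ to the statuses of rounds $1,\dots,R-1$. This must reach $q_f$ exactly at the last application.

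In a run skeleton, $\Delta_{2,r},\dots,\Delta_{k,r}$ are the increments that $\delta$ returns in round $r$.

A skeleton of either kind is *valid* if all the numbers $\gamma_{j,r}=\ell_{j,r}-4-\Delta_{j,r}$ are non-negative. It *fits* $v$ if $\gamma_{j,r}=n_j$ for all $j$ and $r$.

If the $n_j$ are not all equal, the lengths $\ell_{j,0}=n_j+4$ rule out run skeletons. Exactly one mismatch skeleton then fits $v$.

If $v=(n,\dots,n)$, no mismatch skeleton fits. In a fitting run skeleton, the segments of track 1 have length $n+4$. The offset $i_{j,r}-i_{1,r}$ therefore lies in $[0,n+3]$. It is zero for $r=1$ and $r=R$, and changes by $\Delta_{j,r}$ in round $r$. The statuses defined above are those of the offsets for capacity $n+3$. By induction on $r$, the offsets are the counter values of $C$, and $C$ halts after $T=R-1$ steps. Conversely, a halting run gives a fitting skeleton, with $i_{1,r}=1+r(n+4)$ and the counter values as offsets. So exactly one skeleton fits if $C$ halts with capacity $n+3$, and none otherwise.

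Every fitting skeleton satisfies
$$\sum_r\ell_{j,r}=R(n_j+4)\quad\text{for all }j.\tag{3}$$

**(3) Signed weights.** In a valid skeleton, a segment with parameters $\gamma,\Delta$ can be filled in the following two ways, among others:
$$\text{short: }(g,e)=(\gamma,\,3+\Delta),\qquad\text{long: }(g,e)=(\gamma+1,\,2+\Delta).$$
For $\beta$, give the short form sign $+1$ and the long form sign $-1$. For $\rho$, exchange the signs. In both cases, on track $j$,
$$\sum_{\text{the two forms}}\text{sign}\cdot[g\in I_j]=[\gamma=n_j].\tag{4}$$

The last gap of track $j$ receives a weight $\zeta_j$. For $\beta$, let $\zeta_j=1/9$ if $g_*=0$, and $\zeta_j=-1/3$ otherwise. For $\rho$, let $\zeta_j=[G=G']$. Then
$$\mathbb E\big[\zeta_j\cdot[g_*\in I_j]\big]=u_j^2/3.\tag{5}$$
Indeed, the left side is $\frac19\cdot\frac34-\frac13(\frac14-u_j^2)$ for $\beta$, and $\sum_{g>n_j}4^{-g-1}$ for $\rho$.

If the skeleton is valid and every segment is short or long, let $\xi$ be the product of all signs and all $\zeta_j$. Otherwise let $\xi=0$. This definition does not depend on $v$.

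A deterministic automaton with $O(|Q|)$ states computes $\xi$. It stores the control state, the statuses of the current round, the increments of the previous round, and the accumulated sign. For each track it also stores $\min(g,1)$ and $\min(e,5)$ for the current segment. Constantly many further bits suffice for the interleaving conditions, the mismatch case, and the $\zeta_j$.

The increments of round $r\ge1$ are known on reading position $i_{1,r+1}$. Segment $r$ of track $j$ is checked on reading $i_{j,r+1}$, which is not earlier and precedes the end of the next round. The check is "$e=3+\Delta$, or $e=2+\Delta$ and $g\ge1$", which also ensures $\gamma\ge0$.

**(4) Summation.** Switching the form of the first segment on track 1 reverses the sign of $\xi$. By (1), it preserves probability. Hence $\mathbb E[\xi]=0$.

Now sum $\xi\cdot1_E$ over all paths with a given valid skeleton. By (1) and (4), the result is zero unless the skeleton fits $v$. If it fits, then (1), (3) and (5) give
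$$\prod_j2^{-R-1-R(n_j+4)}\,\frac{u_j^2}{3}=\Big(\frac{128}{3}\Big)^k\prod_j2^{-(R+2)(n_j+5)}.$$
By step (2), it follows that $\mathbb E[\xi\cdot1_E]=(128/3)^k\,w_C(v)$.

Apply Lemma 1 to $\pm\eta(3/128)^k\xi$, with sign $+$ for $\beta$ and $-$ for $\rho$. This function takes values in $[-1,1]$. Together with equation (2), this proves the theorem. ∎

## 4 Parametric Büchi and the Fragment pLTL(F,X)

We first use Theorem 1 to reach doubly exponential capacities. Put
$$\sigma(n)=2k(n+5)^2-1,\qquad\nu_0=0,\qquad\nu_{i+1}=\sigma(\nu_i).$$
Since $\nu_1\ge4$ and $\sigma(n)\ge n^2$, we have $\nu_L\ge2^{2^L}$ for $L\ge1$.

**Proposition 1.** *Fix $k\ge2$, a rational $0<p<1$, and one of the two fragments. Given $L\ge1$ in unary and a machine $C$ with $k-1$ counters, one can construct in polynomial time an MC with $O(L+|Q|)$ states and a formula $\Phi$ of the fragment, with $k(L+1)$ variables each occurring once, such that:*

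1. *If $C$ does not halt with capacity $\nu_L+3$, then $V_{=p}(\Phi)\ne\emptyset$.*
2. *Every $v\in V_{=p}(\Phi)$ has a coordinate $n$ such that $C$ does not halt with capacity $n+3$.*

*Proof.* Let $\varphi$ be $\beta$ or $\rho$, according to the fragment. Write
$$D(n)=D_\varphi(n,\dots,n)=\sum_{r=1}^kh_r\,2^{-r(n+1)},$$
where the $h_r$ are integers with $|h_r|\le2^k$.

For $1\le r\le k$, let $S_r$ be the machine that moves one counter from zero to full and back $r$ times, and then halts after $4r-3$ idle steps. With capacity $n+3$, its running time satisfies $T+3=2r(n+5)$. Thus
$$w_{S_r}(n,\dots,n)=2^{-r(\sigma(n)+1)}.$$
Let $M_{\rm sq}$ be the uniform mixture of the $k$ chains $M_{S_r,\,kh_r}$, which exist because $k2^k\le4^k$. In $M_{\rm sq}$, the probability that $v(\varphi)$ fails is dyadic for every $v$. For $v=(n,\dots,n)$, it equals
$$D(n)-D(\sigma(n)).\tag{6}$$

Take copies $\varphi_0,\dots,\varphi_L$ of $\varphi$ with disjoint variables and propositions. Let $\Phi$ be their conjunction if $\varphi=\beta$, and their disjunction if $\varphi=\rho$. Form the uniform mixture of $L+1$ chains. Chain $i<L$ is $M_{\rm sq}$, and chain $L$ is $M_{C,1/3}$. Chain $i$ uses the propositions of $\varphi_i$. It keeps all other $a$-propositions true and all other $b$-propositions false, so that $\Phi$ is equivalent to $\varphi_i$ on its paths.

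Let $v_i$ be the part of $v$ belonging to $\varphi_i$. Let $F_i(v_i)$ be the failure probability of $v_i(\varphi_i)$ in chain $i$, and put $p_0=1-D(0)/(L+1)\in(0,1)$. Then $v\in V_{=p_0}(\Phi)$ iff
$$\sum_{i<L}F_i(v_i)+D_\varphi(v_L)-\tfrac13w_C(v_L)=D(0).\tag{7}$$

For item 1, take $v_i=(\nu_i,\dots,\nu_i)$. Then $w_C(v_L)=0$, and by (6) the remaining terms telescope to $D(0)$.

For item 2, all terms of (7) other than $\frac13w_C(v_L)$ are dyadic. Since $w_C(v_L)$ is zero or a power of two, it must be zero. Hence $v_L=(n,\dots,n)$ for some $n$, and $C$ does not halt with capacity $n+3$.

It remains to move the threshold to $p$. If $p\le p_0$, mix our MC, with weight $p/p_0$, with a chain that enters an unlabelled sink. There $\Phi$ is always false. If $p>p_0$, mix it, with weight $(1-p)/(1-p_0)$, with a chain that enters a sink carrying all propositions. There $\Phi$ is always true. In either case, the new $V_{=p}(\Phi)$ is the old $V_{=p_0}(\Phi)$. ∎

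**Example 1.** A machine with three counters and $O(L)$ states can compute $2^L$ by doubling, then compute $2^{2^L}$ by doubling $2^L$ times, and then idle forever. Let it empty its counters and halt if one of them ever becomes full. Proposition 1 gives an MC with $O(L)$ states and a formula with $4(L+1)$ variables. The set $V_{=p}(\Phi)$ is non-empty, and each of its elements has a coordinate of at least $2^{2^L}-2$.

We now show that doubly exponential values always suffice. Let $\varphi$ belong to one of the two fragments.

**Lemma 2.** *If all values of $v$ are at most $U$, then $\Pr(M\models v(\varphi))$ can be compared with $p$ in space polynomial in $N$ and $\log(U+2)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $Y$ be a set of variables, and fix values at most $U$ for the others. Let $v_t$ extend these values by giving every variable in $Y$ the value $t$. Put*
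$$f(t)=\Pr(M\models v_t(\varphi)),\qquad f(\infty)=\lim_{t\to\infty}f(t),\qquad\Lambda=(U+2)^{N^\kappa}.$$
*Then:*

- *(a) $f(\infty)$ is a rational with denominator at most $2^\Lambda$.*
- *(b) $f(\infty)-f(j\Lambda)\le2^{-j}$ for all integers $j\ge1$.*
- *(c) If $f(\Lambda)<f(\infty)$, then $f(t)<f(\infty)$ for all $t\in\mathbb N$.*

*Proof.* See Appendices B and C. ∎

**Proposition 2.** *In both fragments, every minimal element of $V_{\ge p}(\varphi)$ has all coordinates below $2^{N^{(\kappa+2)d}}$. If $V_{=p}(\varphi)$ is non-empty, it contains such an element.*

*Proof.* Let $v$ be minimal, and let $U$ be smaller than some coordinate of $v$. Put $Y=\{x\mid v(x)>U\}$, and let $t$ be the least value of $v$ on $Y$. Apply Lemma 3, keeping the values of $v$ outside $Y$. Minimality and monotonicity give
$$f(t-1)<p\le f(\max v)\le f(\infty).$$
If $f(\infty)=p$, the limit is attained. Then (c) yields $f(\Lambda)=p$, so $t\le\Lambda$. Otherwise (a) yields $f(\infty)-p\ge2^{-\Lambda-N}$. By (b), $f((\Lambda+N)\Lambda)\ge p$, so $t\le(\Lambda+N)\Lambda$. In both cases,
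$$t+2\le\Lambda^4\le(U+2)^{N^{\kappa+2}}.$$
Start with $U=0$ and repeatedly replace $U$ by $t$. After at most $d$ rounds, $U$ bounds all coordinates. This proves the first claim.

Any element of $V_{=p}(\varphi)$ lies above a minimal element of $V_{\ge p}(\varphi)$. By monotonicity, the latter also has probability exactly $p$. ∎

**Theorem 2.** *For generalized Büchi formulas and for pLTL(F,X), emptiness of $V_{=p}(\varphi)$ is EXPSPACE-complete. Hardness holds for every fixed rational $0<p<1$, with each variable occurring once. For a fixed number of variables, the problem is in PSPACE.*

*Proof.* For the upper bounds, enumerate the valuations within the bound of Proposition 2 and apply Lemma 2. This takes space $N^{O(d+1)}$.

For hardness, fix a deterministic exponential-space Turing machine that terminates on all inputs, and take an input word. Use the standard simulation with three counters [8]. Two counters hold the halves of the tape as numbers in a fixed base, and the third serves for multiplication and division. The counter program, including the loading of the input, has polynomial size. Its counters stay below $2^{2^L}$ for some polynomially bounded $L$.

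Let $C$ run this program. If a counter becomes full or the Turing machine rejects, $C$ empties its counters and halts. If the Turing machine accepts, $C$ idles forever.

For a rejected input, $C$ halts with every capacity. For an accepted input, it does not halt with capacity $\nu_L+3$. By Proposition 1 with $k=4$, the input is accepted iff $V_{=p}(\Phi)\ne\emptyset$. Finally, EXPSPACE is closed under complement. ∎

The theorem also limits the construction of valuation sets for one-sided thresholds.

**Corollary 1.** *Fix a rational $0<p<1$ and one of the two fragments. No algorithm with polynomial work space lists the minimal elements of both $V_{\ge p}(\varphi)$ and $V_{>p}(\varphi)$.*

*Proof.* Both sets are upward closed. So they have the same minimal elements iff $V_{=p}(\varphi)=\emptyset$. The two lists would have at most exponential length, and could be compared in polynomial space by recomputing their bits on demand. By Theorem 2, this contradicts $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$. ∎

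For emptiness in the Büchi fragment, equality is the only hard comparison.

**Proposition 3.** *For generalized Büchi formulas and ${\prec}\in\{<,\le,\ge,>\}$, emptiness of $V_{\prec p}(\varphi)$ is decidable in polynomial time.*

*Proof.* See Appendix B. ∎

## 5 One Bounded Always

In Proposition 1, the term $D(n)$ is cancelled for one large value of $n$. A bounded always can cancel it for every $n$.

**Theorem 3.** *Let $k=3$ and $\varphi\in\{\beta,\rho\}$. Let $y$ be a fresh variable and $a_0$ a fresh proposition. It is undecidable whether $V_{=1/2}(\varphi\wedge\Box_y\,a_0)$ is empty for a given MC.*

*Proof.* It is undecidable whether the counters of a deterministic two-counter machine $A$, started at zero, remain bounded. Otherwise halting [11] would be decidable: an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration.

Let $C$ simulate $A$, idling forever if $A$ stops. As soon as a counter is full, $C$ empties its counters and halts. Then $A$ is bounded iff, for some $n$, the machine $C$ does not halt with capacity $n+3$.

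Take the uniform mixture of two chains with initial label $\{a_0,a_1,a_2,a_3\}$. The first is $M_{C,1/3}$, with $a_0$ added to every label.

In the second chain, all $a_j$ and $b_j$ with $j\ge1$ hold from position 1 on, so $\varphi$ always holds. Proposition $a_0$ holds exactly at the positions $0,\dots,X$. Here $X$ is the maximum (for $\beta$) or minimum (for $\rho$) of three independent geometric variables, generated by parallel coin tosses. The probability $\Pr(X\ge y)$ is dyadic for all $y$, and $\Pr(X\ge n+1)=D(n)$.

The valuation $(v,y)$ has probability exactly $1/2$ iff
$$\Pr(X\ge y)-D_\varphi(v)+\tfrac13w_C(v)=0.$$
The first two terms are dyadic, so this forces $w_C(v)=0$. Conversely, if $w_C(v)=0$, then $v=(n,\dots,n)$ for some $n$, and $y=n+1$ solves the equation. Hence the valuation set is non-empty iff $A$ is bounded. ∎

## 6 Concluding Remarks

Exact thresholds strictly between 0 and 1 are EXPSPACE-complete for two fragments whose positive-probability problems lie in P and NP. One bounded always over a fresh variable makes them undecidable. The EXPSPACE lower bound also applies to the full monotone logic pLTL$_\Diamond$ of [5], for which we do not prove a matching upper bound. We also leave open whether Theorem 3 holds with only one or two parametric eventualities.

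## References

1. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM TOCL* 2(3), 2001.
2. R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.
3. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
4. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. *JCSS* 136, 2023. arXiv:1605.00950.
5. S. Chakraborty, J.-P. Katoen. Parametric LTL on Markov chains. *IFIP TCS*, 2014. arXiv:1406.6683.
6. K. Chatterjee, T. A. Henzinger, J. Otop. Quantitative automata under probabilistic semantics. *LMCS* 15(3), 2019. arXiv:1604.06764.
7. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *JACM* 42(4), 1995.
8. P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
9. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *FMSD* 34(2), 2009.
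10. R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
11. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. C. Rackoff. The covering and boundedness problems for vector addition systems. *TCS* 6, 1978.
13. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *JACM* 32(3), 1985.
14. L. Tible, Y. Oualhadj, D. Varacca. Fairness and promptness in Muller formulas. arXiv:2204.13215, 2022.
15. P. Turakainen. Generalized automata and stochastic languages. *Proc. AMS* 21, 1969.
16. M. Ummels, C. Baier. Computing quantiles in Markov reward models. *FoSSaCS*, 2013.

## Appendix A

**Proof of Lemma 2.** We build an unambiguous automaton for $v(\varphi)$ whose states take $O(N^2\log(U+2))$ bits.

For a generalized Büchi formula, use a deterministic automaton. For each conjunct it counts the length of the current $a_j$-free stretch, and it rejects if that length exceeds $v(x_j)$.

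For pLTL(F,X), we also allow the value $\infty$, with $\Diamond_\infty=\Diamond$. The *type* of a position records the truth values of all subformulas. For each subformula $\Diamond_c\psi$ with finite $c$, it also records the distance to the next position satisfying $\psi$, capped at $c+1$.

The type at $i$ is determined by the letter at $i$ and the type at $i+1$, through the following *local rules*. Literals, Boolean connectives, $\bigcirc$ and $\Diamond$ obey the usual expansion laws. A distance is $0$ if $\psi$ holds, and otherwise is the minimum of $c+1$ and the next distance plus one. The formula $\Diamond_c\psi$ holds iff its distance is at most $c$.

The automaton guesses a sequence of types that obeys these rules and starts with $\varphi$ true. For each unbounded $\Diamond\psi$, it requires infinitely many positions at which $\psi$ is true or $\Diamond\psi$ is false. By induction on subformulas, only the true sequence of types can be accepted. So the automaton is unambiguous. The usual deterministic counter reduces its acceptance conditions to one and preserves unambiguity.

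In both cases, every bit of the automaton's description is computable in space polynomial in $N$ and $\log(U+2)$. Run the polylogarithmic-space algorithm of Fact 1, recomputing these bits on demand. ∎

## Appendix B

Each assertion of Lemma 3 remains true when $\Lambda$ is increased. So it suffices to prove each one with some bound of the form $(U+2)^{N^{O(1)}}$. Every positive transition probability is at least $2^{-N}$.

**Proof of Lemma 3 for generalized Büchi formulas.** Call a conjunct *large* if its variable is in $Y$, and *small* otherwise. Call a bottom strongly connected component (BSCC) *good* if it has no $a_j$-free cycle for any large conjunct. Let $A$ be the event that all small conjuncts hold and a good BSCC is reached.

Almost every path enters a BSCC and traverses all of its finite paths [3, Ch. 10]. Hence $v_t(\varphi)$ implies $A$ almost surely, for every $t$. In a good BSCC, the $a_j$-free stretches of large conjuncts have length at most $m$. So a path in $A$ that enters its BSCC by time $t-m$ satisfies $v_t(\varphi)$.

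The probability of being outside all BSCCs at time $im$ is at most $(1-2^{-Nm})^i$. Thus $f(\infty)=\Pr(A)$, and (b) holds with the bound $2m2^{Nm}$. The event $A$ is recognized by a deterministic Büchi automaton with $(U+2)^{O(N)}$ states, so Fact 1 gives (a).

For (c), let $Z=m(U+1)^N$ and suppose $f(Z)<\Pr(A)$. Then some finite path has two properties: its extensions lie in $A$ with positive probability, and it contains $Z+1$ consecutive $a_j$-free states for a large conjunct.

Two of these positions agree on the state and on the current stretch lengths of all small conjuncts. Repeat the loop between them $t+1$ times. The extensions of the new path still lie in $A$ with positive probability, and all of them violate $v_t(\varphi)$. Hence $f(t)<f(\infty)$. ∎

**Proof of Proposition 3.** For $<$ and $\le$, monotonicity reduces the question to the zero valuation. Its probability is $\Pr(\Box\bigwedge_ja_j)$, which is computable in polynomial time.

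For $>$ and $\ge$, let all conjuncts be large. The supremum over all valuations is the probability of reaching a good BSCC, which is also computable in polynomial time. It remains to decide whether the supremum is attained.

Suppose some reachable $a_j$-free cycle can reach a good BSCC. Repeating that cycle shows that the supremum is not attained. If there is no such cycle, then on paths reaching a good BSCC all $a_j$-free stretches have length at most $m$. The supremum is then attained at $(m,\dots,m)$. The existence of such a cycle is checked by graph search. ∎

## Appendix C

**Proof of Lemma 3 for pLTL(F,X).** Let $v_\infty$ give the variables in $Y$ the value $\infty$. Call a bounded eventuality *large* if its bound is a variable in $Y$, and *small* otherwise. All small bounds, including constants, are at most $W=\max(U,2^N)$.

**(1) Convergence.** Let $\chi$ be a subformula. If a path satisfies $v_\infty(\chi)$, then choosing disjuncts and positions for eventualities gives a *witness* consisting of at most $N$ positions. If the witness lies in $[0,t]$, the path satisfies $v_t(\chi)$.

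Suppose a finite path ending at position $i$ has an extension satisfying $v_\infty(\chi)$. Mark $i$ and all later witness positions. If two consecutive marks are more than $m$ apart, delete a cycle between them that contains no mark. This preserves the witness: order is kept, adjacent marks stay adjacent, and no distance grows. So some extension has a witness within $[0,i+mN]$.

Therefore, as long as a prefix can be extended to a model but contains no witness, the next $mN$ steps complete a witness with probability at least $2^{-mN^2}$. Put $J=mN2^{mN^2}$. From every starting state,
$$\Pr\big(v_\infty(\chi)\wedge\neg v_t(\chi)\big)\le2^{-j}\qquad\text{whenever }t\ge jJ.\tag{8}$$
This gives $f(\infty)=\Pr(M\models v_\infty(\varphi))$ and (b). The automaton of Appendix A and Fact 1 give (a).

**(2) Calm positions.** For (c), put
$$Z=m\big(4(W+2)^2\big)^N,\qquad B=(N+1)(Z+1),\qquad\tau=\max\{2B,\ JN(W+2)\}.$$
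Assume $f(2\tau)<f(\infty)$, and let $t\in\mathbb N$. We show $f(t)<f(\infty)$.

Call position $n$ of a path *calm* if $v_\tau(\chi)$ and $v_\infty(\chi)$ agree throughout $[n,n+W]$ for every subformula $\chi$. Given any prefix ending at $n$, inequality (8) bounds the probability that $n$ is not calm by
$$N(W+1)2^{-N(W+2)}\le\tfrac12.$$
So the event that no position is calm has conditional probability at most $1/2$ given any prefix. By Lévy's zero-one law, it has probability zero.

Give each position $i$ a *colour* $\lambda_i$. It consists of the state, together with the truth values of all subformulas and the capped distances of all small eventualities, under both $v_{2\tau}$ and $v_\infty$. There are at most $Z$ colours.

By countable additivity, there are a position $n$ and a set $\Pi$ of paths of positive probability with the following properties. Every path in $\Pi$ satisfies $v_\infty(\varphi)\wedge\neg v_{2\tau}(\varphi)$ and is calm at $n$, and all paths in $\Pi$ share the colours $\lambda_0,\dots,\lambda_n$.

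**(3) Pumping.** Call $i<n$ *critical* for a large eventuality $\Diamond_x\psi$ if, under $v_{2\tau}$, the formula $\psi$ holds at $i$ and $\Diamond_x\psi$ fails at $i+1$. This depends only on the colours. Critical positions for the same eventuality are more than $2\tau$ apart.

Cut $[0,n)$ into blocks of length $B$, ignoring a shorter remainder. Each block has at most $N$ critical positions. It therefore contains $Z+1$ consecutive non-critical positions, and among them two positions $r<r'$ with $\lambda_r=\lambda_{r'}$. Call $[r,r')$ the *loop* of the block.

Insert $t+1$ extra copies of each loop. This turns every $\pi\in\Pi$ into a path $\pi'$. The paths $\pi'$ have positive total probability, because a common finite prefix was replaced by another one ending in the same state.

Each position of $\pi'$ has an *origin* in $\pi$ and inherits its colour. Let $n'$ be the position with origin $n$. Every pair of consecutive colours in $\pi'$ also occurs consecutively in $\pi$. So the inherited colours obey the local rules of Appendix A, for everything except the large eventualities under $v_{2\tau}$.

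The $v_\infty$-part of the colour at $n'$ is correct, since the suffix is unchanged. By backward induction it is correct at $0$. Hence $\pi'\models v_\infty(\varphi)$.

**(4) The pumped paths violate $v_t(\varphi)$.** Say that $\chi$ is *marked false* at a position of $\pi'$ if $v_{2\tau}(\chi)$ fails at its origin. We claim that if $\chi$ is marked false at $i'\le n'+W$, then $v_t(\chi)$ fails at $i'$ in $\pi'$.

For $i'\ge n'$, calmness and monotonicity show that even $v_\infty(\chi)$ fails. For $i'<n'$, we use induction on $\chi$. Literals, Boolean connectives and $\bigcirc$ are immediate from the local rules.

If an unbounded $\Diamond\psi$ is marked false at $i'$, then $\psi$ is marked false on $[i',n')$, and $\Diamond\psi$ is marked false at $n'$. The claim follows from the induction hypothesis and the case $i'=n'$.

If a small $\Diamond_c\psi$ is marked false at $i'$, the distance rule shows that $\psi$ is marked false on $[i',i'+c]$. This interval ends before $n'+W$, so the induction hypothesis applies.

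Finally, let a large $\Diamond_x\psi$ be marked false at $i'$, and let $i<n$ be the origin of $i'$. Then $v_{2\tau}(\psi)$ fails on $[i,i+2\tau]$ in $\pi$. If $i$ lies in a loop $[r,r')$, it also fails on $[r,i]$. Otherwise the last position of $[r,i]$ at which it holds would be critical.

Along $\pi'$, origins either increase by one or return to the start of the current loop. Hence $\psi$ is marked false from $i'$ up to the next position with origin $\min(i+\tau,n)$. By induction, $v_t(\psi)$ fails on this whole stretch. There are two cases.

- If $i+\tau\le n$, the interval $(i,i+\tau)$ contains a complete block, since $\tau\ge2B$. The stretch includes all copies of that block's loop, so it has at least $t+1$ positions.
- If $i+\tau>n$, then $v_{2\tau}(\psi)$, and hence $v_\tau(\psi)$, fails on $[n,n+\tau]$ in $\pi$. So $v_\tau(\Diamond_x\psi)$ fails at $n$. By calmness, $v_\infty(\Diamond_x\psi)$ fails there too. Thus $v_t(\psi)$ fails at all positions of $\pi'$ from $i'$ on.

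In both cases $v_t(\Diamond_x\psi)$ fails at $i'$, which proves the claim.

Taking $\chi=\varphi$ and $i'=0$, every pumped path satisfies $v_\infty(\varphi)$ and violates $v_t(\varphi)$. Hence $f(t)<f(\infty)$. Since $2\tau\le(U+2)^{N^{O(1)}}$, this proves (c). ∎
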